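# The oracle complexity of bounded-width minimum concave cost flow problems with operating modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider concave minimization over a flow polyhedron, or any totally unimodular system, whose stages have bounded size and form a path or a tree. Each stage has a jointly concave cost, given by a value oracle, which may depend on a bounded number of discrete operating modes. Polynomial-time algorithms for such problems, lot-sizing among them, usually rest on an explicit polynomial-size list of the values that an arc can take in an extreme flow. We show that the list can always be generated from the data and that, with enough modes, a short list is also necessary.

Let $N$ be the number of distinct restrictions of extreme flows to single stages. Starting from one extreme flow, a single algorithm solves every instance with $O(N)$ oracle calls and $O(N^2\log N)$ arithmetic operations. Conversely, once the number of modes exceeds a constant depending on the stage size, every algorithm needs $2N/3-1$ calls, for every choice of network, supplies and capacities. Lower bounds polynomially related to $N$ and the number of stages persist for multi-period networks whose costs are separable in each mode, and, without modes, for single-stock models and uncapacitated production networks. No such bound holds when the costs are both separable and free of modes.

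## 1 Introduction

This paper concerns concave minimization over a nonempty polyhedron

$$P=\{x\in\mathbb R^J \mid Ax=b,\ 0\le x\le u\},$$

where $A$ is totally unimodular, $b$ is rational, and each $u_j$ is a positive rational or $+\infty$. The main example is a network, so we call the points of $P$ *flows* and its vertices *extreme flows*.

The system has *width* $w$ if it is divided into $T$ *stages*, arranged in a tree $\mathcal T$ of maximum degree at most three, as follows. Stage $t$ has a set $J_t$ of at most $w$ variables. It also has at most $w$ rows, which involve only these variables and form a matrix $A_t$. Each row belongs to one stage, and the stages containing any given variable form a nonempty subtree. For an edge $e=tt'$ of $\mathcal T$, let $J_e=J_t\cap J_{t'}$. We write $x^t$ and $x^e$ for the restrictions of a vector $x$ to $J_t$ and $J_e$.

A grid network with $L$ echelons and $T$ periods has width at most $6L$, with any capacities and with backward and upward arcs. Serial and assembly systems of fixed size also have bounded width, even over a scenario tree, since their constraints are difference constraints in the cumulative quantities.

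Each edge of $\mathcal T$ also carries a *mode*, to be chosen from $\{1,\dots,k\}$. A mode can record whether a machine is left running between two periods, or which supply contract is in force. The *concave cost flow problem with modes* (CFM) is to find a flow $x$ and modes $\lambda$ that

$$\text{minimize}\quad \sum_{t} g_t(x^t;\lambda^t)\qquad\text{s.t.}\quad x\in P, \tag{1}$$

where $\lambda^t$ lists the modes of the edges at $t$. Each $g_t(\cdot\,;\lambda^t)$ is given by a value oracle. It is either finite and concave within the bounds, or identically $+\infty$, in which case $\lambda^t$ is *forbidden*. We assume that the optimal value is finite, so it is attained at an extreme flow. The grid problem of He, Ahmed and Nemhauser [8] has $k=1$ and costs that are separable over the arcs.

Running time counts arithmetic operations and oracle calls, and *polynomial* means polynomial in $T$. Hidden constants depend on $w$ and $k$. We say that $P$ *requires* $Q$ calls if every randomized algorithm that returns an optimal pair $(x,\lambda)$ with probability at least $2/3$, for all costs, makes at least $Q$ oracle calls in the worst case. The algorithm may be tailored to $P$ and may use unlimited computation.

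The classical algorithms for lot-sizing share one plan: show that the extreme flows take few values, list those values, and apply dynamic programming (DP). This plan underlies the results of Wagner and Whitin [15], Zangwill [17], Florian and Klein [5], Guan and Miller [7] for scenario trees, and Zhao and Zhang [18] for intermediate demands. He et al. [8] made it explicit for grids. They bounded the number of values by flow decomposition when the sources lie in one echelon, and by regeneration intervals for two echelons with a constant capacity. Ahmed et al. [1] stated the DP for an arbitrary given list and identified finding the list as the main difficulty. For a single capacitated item, Kırca [10] generated candidate production levels from the data. Recently Mehiri, Absi and Suzanne [11] gave an additive condition on the capacities that suffices to keep their number polynomial. The hardness results in [1, 8] are reductions for particular networks.

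This work leaves two general questions. (1) Can the extreme values be found efficiently without an analysis of the particular model? (2) Is a polynomial bound on their number necessary for polynomial solvability? To state our answers, define

$$E_t=\{x^t\mid x\text{ is an extreme flow}\},\qquad N=\sum_t|E_t|.$$

Let $\nu$ be the largest number of values that a single variable takes in extreme flows. Then $\nu\le N\le T\nu^w$. The number of extreme flows can be exponential in $N$. Our results are the following.

1. Given one extreme flow, CFM can be solved with at most $k^3N$ oracle calls and $O(N^2\log N)$ arithmetic operations.
2. If $k\ge 2\cdot3^{w^2}$, every $P$ of width $w$ requires $2N/3-1$ calls. For such fixed $k$, a class of systems of width $w$ is therefore polynomially solvable if and only if $\nu$ is polynomially bounded on it.
3. For networks whose stages form a path, the same characterization holds, for a suitable constant $k$, with costs that are separable in each mode.
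4. With $k=1$ and jointly concave stage costs, it holds for single-stock models and for uncapacitated production networks. This gives an exact criterion for capacitated lot-sizing and a decidable dichotomy for time-invariant uncapacitated production models.

The lower bounds hold for each individual polyhedron and use no complexity assumption. The algorithm applies to the separable, single-mode costs of [8]. The lower bounds do not, and Proposition 5 shows that they cannot.

Both of the main proofs use a finite-state test for extremality. The algorithm combines this test with simplex pivots, carried out on all known extreme flows at once. The lower bound uses the test to build concave costs under which *all* extreme flows are optimal, and then makes one member of one set $E_t$ slightly cheaper.

Several ingredients are borrowed. The test follows the treatment of matroids of bounded branch-width by Hliněný [9]. Pivoting is a standard way to list the vertices themselves; see Provan [12]. Telescoping squares appear in the half-product problem of Badics and Boros [2]. Hiding a small change at one of many tied optima is a standard adversary argument.

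Section 2 gives the algorithm and the lower bounds with modes. Section 3 treats the problem without modes, and Section 4 concludes.

## 2 CFM with modes

Suppose first that the sets $E_t$ are known, and direct $\mathcal T$ toward a root. Then (1) is solved by the following DP.

1. *Decisions.* A decision at stage $t$ consists of a vector $q\in E_t$ and modes $\lambda^t$.
2. *States.* The decision induces the state $(q^e,\lambda_e)$ on each edge $e$ at $t$.
3. *Values.* The value of a decision is $g_t(q;\lambda^t)$ plus the values of its states on the entering edges. The value of a state is the least value of a decision that induces it from the tail of the edge, or $+\infty$ if there is none.

Decisions that agree on all edges define a flow, and every extreme flow arises in this way. Hence the best decision at the root gives an optimal solution. The DP uses at most $k^3N$ oracle calls and $O(N\log N)$ other operations.

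### 2.1 Polynomially solvable cases

**Theorem 1.** *Fix $w$ and $k$. Given one extreme flow, CFM on a system of width $w$ can be solved with at most $k^3N$ oracle calls and $O(N^2\log N)$ arithmetic operations.*

*Proof.* Compute the sets $E_t$ by Proposition 1 below and run the DP. □

An initial extreme flow can be found in strongly polynomial time [14].

**Proposition 1.** *Given one extreme flow, all sets $E_t$ can be computed with $O(N^2\log N)$ arithmetic operations.*

We first describe the test for extremality. By Cramer's rule, the kernel of every submatrix of $A$ is spanned by $\{0,\pm1\}$-vectors.

A *local solution* of stage $t$ is a vector $q\in\mathbb R^{J_t}$ that satisfies the bounds and the rows of that stage. Its *bound pattern* records which coordinates are at their lower bounds and which are at their upper bounds. Put

$$D_t(q)=\{\delta\in\mathbb R^{J_t}\mid A_t\delta=0,\ \delta_j=0\text{ whenever }q_j\in\{0,u_j\}\}.$$

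A *tag* of an edge $e$ is a direction of $e$ together with a subspace $U_e\subseteq\mathbb R^{J_e}$ spanned by $\{0,\pm1\}$-vectors. There are at most $3^{w^2}$ such subspaces.

**Definition 1.** *Consider a local solution $q$ of stage $t$ and tags on the edges at $t$, at most one of which leaves $t$. Let*

$$D=\{\delta\in D_t(q)\mid \delta^e\in U_e\text{ for every edge $e$ entering }t\}.$$

*The vector $q$ and the tags form a move in either of the following cases.*

1. *An edge $f$ leaves $t$, and $\delta\mapsto\delta^f$ is a bijection from $D$ onto $U_f$.*
2. *No edge leaves $t$, and $D=\{0\}$. We call this a root move.*

Choose a local solution $q_t$ for every stage. These need not agree on shared variables. Let

$$K=\{\delta\in\mathbb R^J\mid \delta^t\in D_t(q_t)\text{ for all }t\}.$$

If $q_t=x^t$ for a flow $x$, then $x$ is extreme exactly when $K=\{0\}$.

The *branch* of a directed edge $f$ is the component of $\mathcal T-f$ containing its tail. Define $K_f$ in the same way as $K$, using only the stages and variables of this branch. The *natural tag* of $f$ is $U_f=\{\delta^f\mid\delta\in K_f\}$. It is a tag because $K_f$ is the kernel of a submatrix of $A$, padded with zeros.

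**Proposition 2.** *Direct all edges toward an arbitrary stage. The following are equivalent: (i) $K=\{0\}$; (ii) the natural tags form a move with $q_t$ at every stage $t$; (iii) some choice of tags with these directions does so.*

*Proof.* See Appendix A. □

**Proposition 3.** *Suppose that sets $C_t$ of local solutions are built by $n$ insertions in total. With $O(n\log n)$ operations in total, one can maintain the set of pairs $(t,q)$ for which some extreme flow $x$ has $x^t=q$ and $x^s\in C_s$ for all $s$.*

*Proof.* Fix a root, and consider the moves whose vectors lie in the sets $C_t$ and whose tags point toward the root. Each insertion creates $O(1)$ moves. A move with vector $q$ has the *port* $(e,q^e,U_e)$ on each incident edge $e$.

Call a move *reached* if each of its entering ports is the leaving port of a reached move. Call a reached move *confirmed* if it is at the root, or if its leaving port is an entering port of a confirmed move.

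By induction from the leaves, a move is reached exactly when it extends to a choice of moves with matching ports on its stage and all stages behind it. By induction from the root, it is confirmed exactly when it extends to such a choice on all of $\mathcal T$. A choice on all of $\mathcal T$ defines a flow, which is extreme by Proposition 2. Conversely, an extreme flow with all $x^s\in C_s$ gives such a choice through its natural tags. So the required pairs are those of the confirmed moves.

These marks are never withdrawn, and they can be propagated as for Horn clauses [4]. Store the ports in a balanced search tree. Each port keeps a list of its moves and two flags, saying whether it leaves a reached move and whether it enters a confirmed move. Examine a move when it is created and whenever a flag of one of its ports is raised. Each move is examined $O(1)$ times. □

*Proof of Proposition 1.* Start with $W_t=\{\bar x^t\}$, where $\bar x$ is the given extreme flow. Let $\Theta$ be the set of positive finite numbers of the form $q_j$ or $u_j-q_j$ with $q$ in some $W_t$. For each $\theta\in\Theta$, let

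$$C_t^\theta=\{\text{local solutions of the form } q+\theta\delta \mid q\in W_t,\ \delta\in\{0,\pm1\}^{J_t}\}.$$

Run a separate copy of Proposition 3 for each $\theta$. Whenever a copy reports $(t,q)$, add $q$ to $W_t$, and enlarge $\Theta$ and the sets $C_t^\theta$ accordingly. Stop when nothing changes.

We always have $W_t\subseteq E_t$. Thus there are at most $2wN$ copies, each with at most $3^wN$ insertions. This gives the time bound.

At termination, call an extreme flow $x$ *known* if $x^t\in W_t$ for all $t$. Let $y$ be an extreme flow adjacent to a known $x$. The direction space of the segment between them is the one-dimensional kernel of a column submatrix of $A$. Hence $y=x+\theta\delta$ with $\delta\in\{0,\pm1\}^J$ and $\theta>0$. Some coordinate $j$ with $\delta_j\ne0$ reaches a bound at $y$, so $\theta$ equals $x_j$ or $u_j-x_j$. Therefore $\theta\in\Theta$ and $y^t\in C_t^\theta$ for all $t$, and $y$ is known.

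The vertices and bounded edges of a pointed polyhedron form a connected graph. So every extreme flow is known, and $W_t=E_t$. □

### 2.2 Lower bounds

The number of oracle calls in Theorem 1 is optimal up to a constant factor on every polyhedron, provided there are enough modes.

**Theorem 2.** *If $k\ge2\cdot3^{w^2}$, then every system of width $w$ requires $2N/3-1$ oracle calls.*

Since $\nu\le N\le T\nu^w$, Theorems 1 and 2 give the following characterization. The class in it may restrict the network, the supplies and the capacities in any way.

**Corollary 1.** *Fix $w$ and $k\ge2\cdot3^{w^2}$. CFM is solvable in polynomial time on a class of systems of width $w$ if and only if $\nu$ is bounded by a polynomial in $T$ on that class.*

All our lower bounds end with the same adversary argument.

**Proposition 4.** *Let $g,g^1,\dots,g^m$ be costs for the same system. Suppose that $g$ has optimal value $0$ and each $g^i$ has a finite negative optimal value. Suppose also that each oracle call is answered differently from $g$ by at most one $g^i$, and that each solution has negative cost under at most one $g^i$. Then $2m/3-1$ calls are required.*

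*Proof.* Take an algorithm that makes at most $Q$ calls, and fix its random choices. Its run on $g$ is also its run on all but at most $Q$ of the $g^i$. The output of that run is optimal for at most one $g^i$. So its success probability, averaged over $i$, is at most $(Q+1)/m$. □

*Proof of Theorem 2.* We use the tags as modes. Throughout the proof, a move at stage $t$ has its vector in $E_t$, so there are finitely many moves.

*Step 1. Telescoping quadratic forms.* Consider a move with vector $q$ and leaving edge $f$. If $\delta\in D_t(q)$ and $\delta^e\in U_e$ for all entering edges $e$, then $\delta^f\in U_f$. A positive semidefinite quadratic form is bounded by a multiple of any other whose kernel it annihilates. Hence there is a $\kappa\ge1$, common to all moves, such that

$$\operatorname{dist}(\delta^f,U_f)^2\le\kappa\sum_{e\text{ entering }t}\operatorname{dist}(\delta^e,U_e)^2\qquad\text{for all }\delta\in D_t(q). \tag{2}$$

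For a tagged edge $e$, let $n_e$ be the number of stages in its branch, and put $\psi_e(z)=\kappa^{-n_e}\operatorname{dist}(z^e,U_e)^2$. Given the tags at $t$, define the quadratic form

$$h_t(z)=\sum_{f\text{ leaving }t}\psi_f(z)-\sum_{e\text{ entering }t}\psi_e(z).$$

Each edge contributes once with each sign, so for every flow $x$ and all tags,

$$\sum_t h_t(x^t)=0. \tag{3}$$

Since $n_f>n_e$, inequality (2) gives $h_t\le0$ on $D_t(q)$ for every move with a leaving edge. For a root move, $h_t$ is negative definite on $D_t(q)$ by Definition 1.

*Step 2. Concave stage costs.* Let

$$\sigma_q(z)=\sum_{j:\,q_j=0}z_j+\sum_{j:\,q_j=u_j}(u_j-z_j).$$

For a move $\mu$ with vector $q$, define

$$\ell_\mu(z)=h_t(z)-h_t(z-q)+\Lambda\sigma_q(z).$$

This function is affine because the quadratic terms cancel. Put $\phi_\mu(z)=\ell_\mu(z)-\eta\|z-q\|_1$ for a root move, and $\phi_\mu=\ell_\mu$ otherwise. We choose $\eta>0$ and then $\Lambda$ so that

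$$\phi_\mu(z)\ge h_t(z)\quad\text{for all }z\in E_t,\qquad\phi_\mu(q)=h_t(q). \tag{4}$$

If $\sigma_q(z)=0$, then $z-q\in D_t(q)$, and Step 1 gives (4) for small $\eta$. For the finitely many remaining $z$, it holds once $\Lambda$ is large.

Let $g_t(\cdot\,;\lambda^t)$ be the minimum of $\phi_\mu$ over the moves with tags $\lambda^t$, and forbid $\lambda^t$ if there is no such move. These costs are concave.

*Step 3. The optimal value is zero.* Take modes that are forbidden at no stage. At most one edge leaves each stage, so all edges point toward a single root. Choose any moves $\mu_t$ with these tags, and let $q_t$ be their vectors. By Proposition 2, the corresponding space $K$ is $\{0\}$.

Let $r\ne0$ be a recession direction of $P$. Then $Ar=0$, $r\ge0$, and $r_j=0$ whenever $u_j$ is finite. Since $r\notin K$, adding $r$ to $x$ strictly increases $\sum_t\sigma_{q_t}(x^t)$. By compactness, the increase is at least a fixed positive multiple of $\|r\|$. The other terms of $\sum_t\phi_{\mu_t}(x^t)$ have a Lipschitz constant independent of $\Lambda$. So for large $\Lambda$, and for all of the finitely many choices of moves, adding $r$ never decreases this sum.

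Each such sum therefore attains its minimum at an extreme flow, where it is nonnegative by (3) and (4). On the other hand, every extreme flow has cost $0$ with its natural tags toward any root.

*Step 4. Hiding a better solution.* For each stage $t$ and each $q\in E_t$, define costs $g^{t,q}$ as follows. For every root move $\mu$ at $t$ with vector $q$, add $\ell_\mu-\varepsilon$ to the functions in the corresponding minimum.

The new costs are concave, and the objective drops by at most $\varepsilon$. Since $g_t\le\ell_\mu-\eta\|z-q\|_1$, they differ from $g$ only at stage $t$, only when all edges at $t$ enter it, and only where $\|z-q\|_1<\varepsilon/\eta$. Choose $\varepsilon>0$ so that these balls are disjoint for distinct $q\in E_t$.

An extreme flow with $x^t=q$, tagged naturally toward $t$, now has cost $-\varepsilon$. Any solution of negative cost has root $t$ and has $x^t$ in the ball around $q$. Proposition 4 applies with $m=N$. □

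The stage costs above are not separable. When the stages form a path, separable costs suffice at a polynomial loss.

**Theorem 3.** *For every $w$ there are constants $k$ and $\gamma>0$ with the following property. Consider a system of width $w$ whose stages form a path and whose columns have at most $w$ nonzero entries each. With $k$ modes, it requires $\gamma(N/T)^{1/(2w)}-1$ oracle calls. This holds even if, for each allowed choice of modes, the objective is an affine function plus one concave function of a single variable.*

*Proof.* See Appendix B. □

The condition on the columns holds for every network when $w\ge2$.

## 3 CFM without modes

In this section $k=1$ unless stated otherwise, and the stages form a path of periods $1,\dots,T$.

A *single-stock model* is a system in which consecutive stages share exactly one variable.

A *production network* has uncapacitated arcs. Each arc either enters a node from outside (a *production arc*), or joins two nodes in the same period or in consecutive periods, in either direction. The row of node $v$ says that inflow minus outflow equals a demand $d_v\ge0$. Stage $t$ consists of the rows of period $t$ and their arcs. In an extreme flow, each node has at most one entering arc with positive flow, and these arcs form no cycle [16].

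**Theorem 4.** *Let $k=1$, and allow jointly concave stage costs.*

1. *A single-stock model of width $w$ requires $\frac23\big(N/(3^wT^3)\big)^{1/2}-1$ oracle calls.*
2. *A production network of width $w$ requires $\frac23(\nu-1)/(wT)-1$ oracle calls.*

*Thus, for fixed $w$, a class of either kind is polynomially solvable if and only if $\nu$ is polynomially bounded on it.*

*Proof.* Part 1. Let $I$ be an interval of stages, directed toward one of its ends $t$. Regard $I$ as a system by itself, and give all its edges the subspace $\{0\}$. Call an extreme flow $x$ of $P$ *$I$-determined* if these tags form a move with $x^i$ at every $i\in I$. Let $m_I$ be the number of vectors $x^t$ among such flows, and let $m=\max_I m_I$.

Repeat the proof of Theorem 2 on $I$ with these fixed tags, taking the vectors of moves from the sets $E_i$ and giving the other stages cost zero. In Step 3, use the restriction of $r$ to the variables of $I$. No modes are needed, and we find that $2m_I/3-1$ calls are required.

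It remains to bound $N$. Take an extreme flow $x$ and the edge $e$ between $t$ and $t+1$. Its natural subspaces in the two directions are each $\{0\}$ or $\mathbb R$. They are not both $\mathbb R$, since otherwise vectors from the two branches would combine into a nonzero element of $K$.

Suppose the forward subspace is $\{0\}$. Let $\tau\le t$ be largest such that $\tau=1$ or the forward subspace entering $\tau$ is $\mathbb R$. Direct all edges forward. By Proposition 2, the space $D$ of Definition 1 is zero at each of the stages $\tau,\dots,t$, and at stage $\tau$ it equals $D_\tau(x^\tau)$. So $x$ is $[\tau,t]$-determined. The backward case is symmetric.

Hence the variable on $e$ takes at most $Tm$ values. The vector $x^t$ is determined by its bound pattern and its shared variables, since the difference of two such vectors extends by zero to an element of $K$. Thus $N\le3^wT(Tm)^2$.

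Part 2. For a node $v$ with outflows $y=(y_a)$, define

$$h_v(y)=\sum_a\sqrt{y_a}-\Big(d_v+\sum_a y_a\Big)^{1/2}.$$

At a point with support $F\ne\emptyset$, its second derivative in a direction $\delta\in\mathbb R^F$ is

$$-\frac14\left[\sum_{a\in F}\frac{\delta_a^2}{y_a^{3/2}}-\frac{(\sum_{a\in F}\delta_a)^2}{(d_v+\sum_{a\in F}y_a)^{3/2}}\right].$$

This is nonpositive by the Cauchy–Schwarz inequality and the bound $\sum y_a^{3/2}\le(d_v+\sum y_a)^{3/2}$. By continuity, $h_v$ is concave on the orthant. Call $y$ *proper* if $d_v>0$ or $|F|\ge2$. At a proper point, the second derivative is negative for every nonzero $\delta\in\mathbb R^F$.

Charge $h_v$ at each node and $\sqrt{x_a}$ on each production arc. By flow balance, the total cost is

$$\sum_v\left[\ \sum_{a\text{ entering }v}\sqrt{x_a}-\Big(\sum_{a\text{ entering }v}x_a\Big)^{1/2}\right].$$

This is nonnegative, and it is zero at every extreme flow.

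Let $m_v$ be the number of proper outflow vectors at $v$ in extreme flows. For such a vector $q$ with support $F$, let $\ell$ be the tangent at $q$ of $h_v$ restricted to $\mathbb R_+^F$. Replace $h_v$ by $\min\{h_v,\ell-\varepsilon\}$ on this face only. Lowering a concave function to another concave function on a face of its domain preserves concavity. The changed region is convex, and it shrinks to $q$ as $\varepsilon\to0$. So Proposition 4 shows that $2m_v/3-1$ calls are required.

Finally, follow any positive arc of an extreme flow downstream until a node with a proper outflow vector $y$ is reached. The flow on the arc equals $d_v+\sum_a y_a$ at that node. Hence $\nu-1\le\sum_v m_v$, and there are at most $wT$ nodes. □

Our first application is to single-item lot-sizing with production capacities $C=(C_1,\dots,C_T)$, no backlogging, and zero initial and final inventory. Let $S(C)$ be the number of distinct subset sums of $C$. For jointly concave period costs, we obtain an exact counterpart of the sufficient condition in [11].

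**Corollary 2.** *Consider any family of capacity vectors. Lot-sizing with these capacities, arbitrary demands and jointly concave period costs is polynomially solvable if and only if $S(C)$ is polynomially bounded on the family.*

*Proof.* In an extreme flow, each regeneration interval has at most one production strictly between its bounds [5]. So the inventory in period $t$ is, up to sign, a subset sum of $C$ minus the demand of an interval ending at $t$ or starting at $t+1$. Hence $N\le T\big((T+1)S(C)\big)^2$.

Conversely, let $C_r$ be the largest capacity. The other capacities have at least $S(C)/2$ subset sums, and some interval $[a,a+C_r]$ with $a\ge0$ contains at least $S(C)/(2T)$ of them. Put a single demand $a+C_r$ in period $T$. For each of these sums, produce at capacity in a corresponding set of periods and produce the remainder in period $r$. These flows are extreme, so $N\ge S(C)/(2T)$. Apply Theorems 1 and 4. □

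Our second application is to *time-invariant production models*. Such a model specifies the nodes and arcs of one period of a production network, together with the nodes that may have demand. The pattern is repeated $T$ times, omitting arcs that would extend beyond the horizon. Demands and costs may vary with time. Such models can express fixed lead times, backlogging, lost sales, fixed shelf lives, transshipment, substitution, and several items with joint setups. Let $N(T)$ be the largest $N$ over all feasible demands.

**Corollary 3.** *For each time-invariant production model with jointly concave period costs, exactly one of the following holds. The case and the integer $d$ can be computed from the model.*

1. *$N(T)=\Theta(T^d)$. CFM is polynomially solvable for every fixed $k$, and its oracle complexity is $\Theta(T^d)$ when $k\ge2\cdot3^{w^2}$.*
2. *$N(T)=2^{\Theta(T)}$. CFM requires $2^{\Omega(T)}$ oracle calls, even when $k=1$.*

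*Proof.* Consider the branchings that start at production arcs and span all nodes reachable from them. Each defines an extreme flow, and each extreme flow arises from one. The flow on an arc $a$ is the total demand of the set $R_a$ of demand nodes served through it. So $N(T)$ is at most the number of distinct tuples $(t,(R_a)_{a\in J_t})$. Equality holds when the reachable demand nodes have distinct powers of two as demands.

Encode a tuple as a word of length $T$. Letter $i$ records whether $i=t$, and which demand nodes of period $i$ lie in each $R_a$. The existence of a branching that realizes a word can be stated in monadic second-order logic, by quantifying over the periods in which each arc of the pattern is used. These words therefore form a regular language, with a computable automaton [3].

The number of words of length at most $T$ in a regular language is either $\Theta(T^c)$ for an integer $c$ or $2^{\Theta(T)}$, and the case and $c$ are computable [6]. Appending a period without demand shows that $N(T)$ is nondecreasing. Thus $N(T)$ is $\Theta(T^{c-1})$ or $2^{\Theta(T)}$. Apply Theorems 1, 2 and 4. □

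Theorem 3 dispenses with joint costs, and Theorem 4 dispenses with modes. One cannot dispense with both.

**Proposition 5.** *There are production networks of bounded width with $N\ge2^T$ on which CFM is polynomially solvable for $k=1$ and arc-separable costs.*

*Proof.* Take two storage paths, each fed by one production arc in period 1. In each period $t$, both paths have an arc to a node with demand $2^t$. The extreme flows correspond to the sets $R$ of periods served by the first path, so its production takes $2^T$ values.

Each arc carries a nonnegative additive function of $R$ or of its complement. A concave function of such a quantity is submodular in $R$. The objective is therefore submodular and can be minimized in polynomial time [13]. □

## 4 Conclusion and future work

For totally unimodular systems of bounded width, with a sufficiently large constant number of modes, the number $N$ determines the oracle complexity of concave minimization up to a constant factor. One algorithm attains this bound without any analysis of the model. In this setting, a polynomial count of extreme values, of the kind proved in [8], is equivalent to polynomial solvability.

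Three questions remain. We do not know whether modes can be removed from Corollary 1 beyond the two families of Theorem 4. We do not know whether the sets $E_t$ can be generated in time nearly linear in $N$. It would also be useful to go beyond total unimodularity, for instance to flows with losses, where the number of subspaces needed as tags may be unbounded.

## A Proof of Proposition 2

*Proof.* Suppose (i) holds, and use the natural tags. The variables that the branch of an edge $e$ shares with the remaining stages are exactly those in $J_e$. So a vector in the space $D$ at stage $t$ can be extended independently over each entering branch.

If $f$ leaves $t$, it follows that $D$ is the restriction of $K_f$ to $J_t$, and so $D$ maps onto $U_f$. A vector of $K_f$ that vanishes on $J_f$ extends by zero to an element of $K$, and hence is zero. So the map is injective. At the root, $D$ is the restriction of $K$, which is zero. This proves (ii), and (ii) clearly implies (iii).

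Suppose (iii) holds, and let $\delta\in K$. By induction from the leaves, $\delta^t$ lies in the space $D$ at each stage $t$, and $\delta^e\in U_e$ on each edge. So $\delta$ vanishes at the root. Moving away from the root, injectivity gives $\delta^t=0$ at every stage. Thus (i) holds. □

## B Proof of Theorem 3

*Proof.* Number the stages along the path, and let $e_t$ join $t$ and $t+1$. We may assume $T\ge2$. Let $Z_t$ be the projection of $P$ onto $J_{e_t}$.

Every face of $Z_t$ is the image of a face of $P$, so its direction space is spanned by $\{0,\pm1\}$-vectors. At most two facets have the same direction space. Hence the number of faces of $Z_t$ is bounded in terms of $w$.

For an extreme flow $x$, let $U(x)$ be the natural subspace of $e_t$ directed forward. Let $G(x)$ be the smallest face of $Z_t$ containing $x^{e_t}$, and let $V(x)$ be its direction space. If $U(x)\cap V(x)=\{0\}$, we call $x^{e_t}$ a *forward point* and $x$ a *witness* for it. Backward points are defined symmetrically.

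*Step 1. There are many forward or backward points.* We claim that $x^{e_t}+U(x)$ contains a forward point for every extreme flow $x$.

Let $\Phi$ be the face of $P$ obtained by fixing those variables of stages $1,\dots,t$ that are at a bound in $x$. Choose a vertex $y$ of $\Phi$ such that $y^{e_t}$ is a vertex of the projection of $\Phi$. Then $y^{e_t}\in x^{e_t}+U(x)$.

Suppose $0\ne v\in U(y)\cap V(y)$. Since $v\in U(y)$, we can perturb $y$ on the first $t$ stages, without changing any variable at a bound, so that $y^{e_t}$ becomes $y^{e_t}\pm\varepsilon v$. Since $v\in V(y)$, both points lie in $Z_t$ for small $\varepsilon$, so both perturbations can be completed on the later stages. The resulting flows lie in $\Phi$, contradicting the choice of $y$. This proves the claim.

Let $n$ be the largest number of forward points, or of backward points, on any edge. Root $\mathcal T$ at $t$. By Proposition 2, the vector $x^t$ is determined by its bound pattern, the natural subspaces $U_e$ of the entering edges, and the cosets $x^e+U_e$. Therefore

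$$N\le T\,3^{w+2w^2}n^2.$$

By symmetry, assume that $e_t$ has $n$ forward points. Some variable $j\in J_{e_t}$ takes $m\ge n^{1/w}$ values on them. (If $J_{e_t}$ is empty, then $n=1$ and the theorem holds for small $\gamma$.) Choose one witness for each of these values.

*Step 2. Linear forms along a witness.* For every pair of subspaces $U,V$ as above with $U\cap V=\{0\}$, fix a vector $p$ such that $p\cdot v=0$ on $U$ and $p\cdot v=v_j$ on $V$. For a witness $x$, let $p_t$ be the vector assigned to $U(x),V(x)$. Vectors are extended by zero where needed.

Let $A'$ consist of the rows of stages $1,\dots,t$ and the variables of those stages that lie strictly between their bounds in $x$. On these variables, $p_t$ is orthogonal to $\ker A'$, so it equals $\pi^{\mathsf T}A'$ for some $\pi$. Solving with a nonsingular submatrix of maximum rank, total unimodularity lets us take each entry of $\pi$ to be a $\{0,\pm1\}$-combination of the entries of $p_t$.

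Let $a_i$ be the sum of the rows of stage $i$, weighted by $\pi$. For $i<t$, let $p_i$ be the restriction of $a_1+\dots+a_i$ to $J_{e_i}$, and put $p_0=0$. Each column has at most $w$ nonzero entries, so the number of possible $p_i$ is bounded in terms of $w$.

Consider a variable of $J_i$ strictly between its bounds. If it is absent from earlier stages, its coefficient in $a_1+\dots+a_{i-1}$ is zero. If it is absent from later stages, its coefficient in $a_1+\dots+a_i$ equals its coefficient in $p_t$, which is zero. Hence $a_i=p_i-p_{i-1}$ on all such variables. Since $a_i$ annihilates $D_i(x^i)$,

$$p_i\cdot\delta=p_{i-1}\cdot\delta\qquad\text{for all }\delta\in D_i(x^i),\ 1\le i\le t. \tag{5}$$

*Step 3. Affine stage costs.* For $i\le t$, the mode on $e_i$ records $p_i$ and the bound pattern of $x^i$. The mode on $e_t$ also records $G(x)$. The number of modes is bounded in terms of $w$. Stages after $t$ have cost zero.

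At a stage $i\le t$, allow only the combinations of modes that occur for a chosen witness. For each allowed combination, fix one such witness and let $q$ be its vector at stage $i$. Put

$$h_i(z)=(p_i\cdot z)^2-(p_{i-1}\cdot z)^2\quad(i<t),\qquad h_t(z)=z_j^2-(p_{t-1}\cdot z)^2.$$

Let $\sigma=\sigma_q$ for $i<t$. At stage $t$, let $\sigma$ be $\sigma_q$ plus an affine function that is nonnegative on $Z_t$ and vanishes there exactly on the recorded face. Give stage $i$ the affine cost

$$h_i(z)-h_i(z-q)+\Lambda\sigma(z).$$

Let $z\in E_i$. If $\sigma(z)=0$, then $z-q\in D_i(q)$, and at stage $t$ also $(z-q)^{e_t}\in V$. By (5) and the choice of $p_t$, we get $h_i(z-q)=0$, so the cost equals $h_i(z)$. If $\sigma(z)>0$, the cost is at least $h_i(z)$ for large $\Lambda$.

The functions $h_i$ telescope. So the affine costs sum to at least $x_j^2$ at every extreme flow, with equality at each chosen witness under its own modes.

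*Step 4. One concave function.* Add the cost

$$c(x_j)=\min_v\{v^2-2vx_j-\eta|x_j-v|\},$$

where $v$ ranges over all values of $x_j$ in extreme flows, and $\eta>0$ is smaller than every gap between them. Then $c(v)=-v^2$ at each such value. The total cost is thus nonnegative at extreme flows and zero at the chosen witnesses.

Fix allowed modes and an extreme recession direction $r$ of $P$. If $r$ increases some penalty $\sigma$, then the total cost does not decrease along $r$ once $\Lambda$ is large. Otherwise, (5) gives $p_i\cdot r=0$ for all $i$, and $r_j=p_t\cdot r=0$, so the cost is constant along $r$. Hence the optimal value is $0$.

For each of the $m$ chosen values $v$, replace $c(x_j)$ by $\min\{c(x_j),\,v^2-2vx_j-\varepsilon\}$. This changes $c$ only within distance $\varepsilon/\eta$ of $v$, and it makes the optimal value $-\varepsilon$. For small $\varepsilon$, Proposition 4 shows that $2m/3-1$ calls are required. By Step 1,

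$$m\ge\big(N/(3^{w+2w^2}T)\big)^{1/(2w)},$$

which proves the theorem. □
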